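# On the Optimality of Adaptive Gradient Methods: Minimax Rates for Nonconvex Optimization in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for adaptive gradient methods depend on the curvature of the objective, the covariance of the noise, and the norm used to measure the gradient. We determine how well any algorithm can do in terms of these three objects. For every norm on $\mathbb R^d$, every curvature bound and every covariance bound, the minimax gradient norm after $T$ stochastic gradients is $(\Delta\mathcal E/T)^{1/4}$ for large $T$, up to logarithmic factors independent of $T$. Here $\Delta$ is the initial gap and $\mathcal E$ is an explicit metric entropy. The only restriction is that an effective dimension exceeds an absolute constant. For norms of cotype 2, which include the $\ell_2$, $\ell_1$ and nuclear norms, we show that an adaptive gradient method attains the minimax rate even when curvature and covariance vary from point to point.

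## 1 Introduction

AdaGrad (Duchi et al., 2011), RMSProp (Tieleman & Hinton, 2012), AMSGrad (Reddi et al., 2018) and Shampoo (Gupta et al., 2018) all multiply a gradient estimate by a matrix computed from observed second moments. For smooth nonconvex objectives with coordinatewise bounded stochastic gradients, Zhou et al. (2018) proved that AMSGrad achieves

$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2=O\big(\sqrt{d/T}+d/T\big).$$

Their aim was a better dependence on the dimension. Later work pursued the same aim with anisotropic curvature, anisotropic noise, and the $\ell_1$ or nuclear norm (Jiang et al., 2025; Liu et al., 2025; Xie et al., 2025; An et al., 2025).

These analyses raise two questions. What is the best possible rate in a given geometry? And does preconditioning achieve it?

The standard lower bound of Arjevani et al. (2023) answers neither. It is Euclidean, and its hard instance has dimension larger than $T$, where the bound above is vacuous.

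Our answer is expressed through packing numbers. For a compact set $V\subset\mathbb R^d$, define

$$e(V)=\sup\Big\{\log|U|\cdot\min_{u\ne u'\in U}|u-u'|^4:\ U\subset V,\ 2\le |U|<\infty\Big\},$$

with $e(V)=0$ for a single point. Let $\|\cdot\|$ be the norm used for gradients and $\mathcal U$ its dual unit ball. Let $H$ bound the Hessian and $\Sigma$ the noise covariance. Call $M\succeq0$ *admissible* if $\lambda M\preceq H$ and $M/\lambda\preceq\Sigma$ for some $\lambda>0$. Set

$$\mathcal E(H,\Sigma)=\sup_{M\text{ admissible}}e(M^{1/2}\mathcal U).\tag{1}$$

### 1.1 Our Contributions

- **The minimax rate in every norm.** We prove a lower bound for all randomized algorithms and an upper bound. Both equal $(\Delta\mathcal E/T)^{1/4}$ up to logarithmic factors (Theorems 5.1 and 4.4).
- **Optimality of adaptive preconditioning.** An adaptive method achieves $(\Delta\Gamma/T)^{1/4}$, where $\Gamma$ is the value of a min-max problem over preconditioners (Theorem 4.3). For norms of cotype 2, this is minimax optimal up to logarithmic factors over arbitrary compact convex families of curvature bounds and compact families of covariance bounds. The cotype condition is necessary for $\Gamma$ to be sharp in all geometries (Theorem 5.2).
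- **Dependence on the dimension.** With isotropic curvature and noise, the optimal sample complexity in the $\ell_q$ norm scales as $d^{4/q-1}$ for $q<4$. It is free of $d$, up to logarithms, for $q\ge4$. At $q=2$, the leading term of Zhou et al. (2018) is optimal up to a constant.

**Table 1.** Examples, up to constants that may depend on $q$. The sample complexity is $\Delta\mathcal E/\epsilon^4$ up to logarithms. In the last row, $\xi$ is the matrix-valued noise.

| Norm | Curvature | Noise | $\mathcal E$ | $\Gamma$ | Preconditioner attaining $\Gamma$ |
|---|---|---|---|---|---|
| $\ell_q$, $q\le2$ | $LI$ | $\sigma^2I$ | $L\sigma^2d^{4/q-1}$ | same | scalar |
| $\ell_q$, $2<q<4$ | $LI$ | $\sigma^2I$ | $L\sigma^2d^{4/q-1}$ | $L\sigma^2d$ | scalar |
| $\ell_q$, $q\ge4$ | $LI$ | $\sigma^2I$ | $L\sigma^2\log d$ | $L\sigma^2d$ | scalar |
| $\ell_1$ | diagonal, trace $\le L$ | $\sum_i\Sigma_{ii}^{1/2}\le\sigma$ | $L\sigma^2$ | same | RMSProp |
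| nuclear | $X\mapsto AX$, $\operatorname{tr}A\le L$ | $\operatorname{tr}[(\mathbb E\xi\xi^\top)^{1/2}]\le\sigma$ | $L\sigma^2$ | same | one-sided Shampoo |

**Notations:** $|\cdot|$ denotes Euclidean norm or cardinality, and $\Pi$ denotes Euclidean projection. For a symmetric compact set $V$, write $\|g\|_V=\max_{v\in V}\langle v,g\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz in $|\cdot|$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Related Work

**Adaptive gradient methods:** Jiang et al. (2025) separate AdaGrad from SGD in the $\ell_1$ norm, and Tao et al. (2026) use $\ell_1$ lower bounds to compare sign descent with SGD. Choosing a preconditioner by minimizing a function of observed second moments goes back to Duchi et al. (2011) and Gupta et al. (2017).

**Nonconvex lower bounds:** Carmon et al. (2020) and Arjevani et al. (2023) prove the Euclidean bounds $\epsilon^{-2}$ and $\epsilon^{-4}$ in dimension polynomial in $1/\epsilon$. Low-dimensional constructions hide a narrow valley in a landscape that slopes back toward the start (Vavasis, 1993; Bubeck & Mikulincer, 2020).

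For exact gradients, the bound $\epsilon^{-2}$ was recently proved for every $d\ge7$ (arXiv:2612.39689), and up to logarithms for every $d\ge6$ (Ou & Paudice, 2027). Lemma 6.1 is also a valley construction, and we claim no novelty for noiseless hardness in fixed dimension. We prove it because we need its conditional estimates.

**Geometry and minimax rates:** Entropy characterizations of statistical rates are classical (Birgé, 1983; Yang & Barron, 1999). Donoho et al. (1990) relate the optimality of linear estimators to quadratic convexity, and Levy & Duchi (2019) do so for diagonal gradient methods in convex optimization. Theorem 5.2 is a nonconvex counterpart. Its proof combines Dudley's chaining with the use of cotype on a Dvoretzky–Rogers basis, as in Figiel et al. (1977).

## 3 Algorithms

Let $\mathcal H$ be a set of possible curvature bounds. Define

$$\mathcal P=\{P\succ0:\ v^\top Pv\ge\|v\|^2\text{ for all }v\},\qquad Q(P,V)=\max_{H\in\mathcal H}\operatorname{tr}(HPVP).$$

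**Algorithm 1 (Adaptive preconditioning).** The inputs are a step size $\eta$, a batch size $b$ and a cap $\kappa$. Start from $x_1=0$. At iteration $t$:

1. Draw $2b$ stochastic gradients at $x_t$ and set $V_t=\frac1{2b}\sum_{i=1}^b(g_{2i}-g_{2i-1})(g_{2i}-g_{2i-1})^\top$.
2. Choose $P_t$ minimizing $Q(P,V_t)$ over $P\in\mathcal P$ with $P\preceq\kappa I$.
3. Average $b$ fresh stochastic gradients into $\bar g_t$ and set $x_{t+1}=x_t-\eta P_t\bar g_t$.

Step 2 is a convex problem. The next method is nonlinear in the gradient estimate and works for every norm.

**Algorithm 2 (Dictionary descent).** The inputs are $\eta$, finite symmetric sets $A_1,\dots,A_J$, numbers $h_j>0$ and batch sizes $b_j$. Start from $x_1=0$. At iteration $t$:

1. Draw $j$ with probability proportional to $h_j$.
2. Average $b_j$ stochastic gradients at $x_t$ into $\bar g_t$.
3. Choose $a_t\in A_j$ maximizing $\langle a,\bar g_t\rangle$ and set $x_{t+1}=x_t-(\eta/h_j)a_t$.

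Both methods output the query point of a uniformly random iteration. The sets $A_j$ can be exponentially large, so Algorithm 2 gives a bound on oracle complexity only.

## 4 Convergence Results in Expectation

Let $\mathcal H$ and $\mathcal S$ be compact sets of positive semidefinite matrices, with $\mathcal H$ convex.

**Assumption 4.1 (Curvature).** The gradient of $f$ is Lipschitz and $f(0)-\inf f\le\Delta$. For almost every $x$, some $H\in\mathcal H$ satisfies $-H\preceq\nabla^2f(x)\preceq H$.

**Assumption 4.2 (Noise).** A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a law that may depend on $x$. It satisfies $\mathbb E\xi=0$, $\mathbb E|\xi|^4\le G^4$, and $\mathbb E\xi\xi^\top\preceq\Sigma$ for some $\Sigma\in\mathcal S$.

We fix any $G$ with $G^2\ge4d\max_{\mathcal S}\|\Sigma\|_{\rm op}$. It affects only lower-order terms. The minimax risk is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(x_{\rm out})\|,$$

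where the infimum is over all randomized algorithms making at most $T$ queries. Define

$$\mathcal E=\sup_{\mathcal H\times\mathcal S}\mathcal E(H,\Sigma),\qquad \Gamma=\sup_{\Sigma\in\mathcal S}\inf_{P\in\mathcal P}Q(P,\Sigma),\qquad \iota=\log\Big(2d+\frac{L_*\sigma_*^2}{\mathcal E}\Big).$$

Here $L_*$ and $\sigma_*^2$ are the maxima of $u^\top Hu$ and $u^\top\Sigma u$ over $u\in\mathcal U$, $H\in\mathcal H$ and $\Sigma\in\mathcal S$. We assume $\mathcal E>0$, which implies $\Gamma>0$. In every row of Table 1, $\iota=O(\log d)$.

By compactness, there is a $\kappa$ such that every $\Sigma\in\mathcal S$ has a $P\in\mathcal P$ with $P\preceq\kappa I$ and $Q(P,\Sigma)\le2\Gamma$. Fix such a $\kappa$ and put $\bar L=\max_{\mathcal H}\|H\|_{\rm op}$.

**Theorem 4.3 (Adaptive preconditioning).** Let $b=\lceil64\max\{1,d\bar L\kappa^2G^2/\Gamma\}^3\rceil$ and $T\ge3b$. Run Algorithm 1 for $\lfloor T/(3b)\rfloor$ iterations with $\eta=\min\{1/(\bar L\kappa),\,b\sqrt{\Delta/(\Gamma T)}\}$. Then

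$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le16\sqrt{\frac{\Delta\Gamma}{T}}+\frac{12b\bar L\kappa\Delta}{T}.$$

**Theorem 4.4 (Arbitrary norms).** Let $\mathcal H=\{H\}$ and $\mathcal S=\{\Sigma\}$. For all sufficiently large $T$, Algorithm 2 with suitable inputs gives

$$\mathcal R_T\le C\iota^2\,(\Delta\mathcal E/T)^{1/4}.$$

Here and below, the threshold for $T$ may depend on the norm, $\mathcal H$, $\mathcal S$, $\Delta$ and $G$.

## 5 Lower Bounds and Optimality

The *effective dimension* of a pair is

$$d_{\rm eff}(H,\Sigma)=\mathcal E(H,\Sigma)\Big/\sup_{M\text{ admissible}}\max_{u\in\mathcal U}(u^\top Mu)^2 .$$

It has order $d$ in the isotropic Euclidean case. The next theorem is our main result.

**Theorem 5.1 (Lower bound).** There is an absolute constant $d_0$ with the following property. For every norm, every $(H,\Sigma)\in\mathcal H\times\mathcal S$ with $d_{\rm eff}(H,\Sigma)\ge d_0$, and all sufficiently large $T$,

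$$\mathcal R_T\ge\frac{c}{\sqrt{\log d}}\Big(\frac{\Delta\,\mathcal E(H,\Sigma)}{T}\Big)^{1/4}.$$

If the norm is Euclidean, $H=LI$ and $\Sigma=\sigma^2I$, the logarithm can be omitted. In that case the hard oracle takes values in $\{\pm\sigma\}^d$.

Theorems 4.4 and 5.1 together determine the minimax rate for every norm. To compare it with Algorithm 1, let $C_2$ be the *Gaussian cotype 2 constant* of the norm. This is the least number such that

$$\sum_i\|v_i\|^2\le C_2^2\,\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|^2$$

for all finite families $(v_i)$, where the $\zeta_i$ are independent standard Gaussians. It is bounded by an absolute constant for $\ell_q$ with $1\le q\le2$, for the nuclear norm (Tomczak-Jaegermann, 1974), and for sums of such norms over the layers of a network.

**Theorem 5.2 (The role of cotype).**

1. For every norm and all $\mathcal H,\mathcal S$, we have $\Gamma^{1/4}\le CC_2\iota^2\mathcal E^{1/4}$.
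2. For every norm, there are singletons $\mathcal H,\mathcal S$ with $\Gamma\ge cC_2^2\,\mathcal E$ and $\Gamma>0$.

**Corollary 5.3 (Optimality of adaptive preconditioning).** Suppose some pair in $\mathcal H\times\mathcal S$ has $\mathcal E(H,\Sigma)\ge c\,\mathcal E$ and $d_{\rm eff}(H,\Sigma)\ge d_0$. For all sufficiently large $T$, Algorithm 1 satisfies

$$\mathbb E\|\nabla f(x_{\rm out})\|\le CC_2\iota^{5/2}\,\mathcal R_T .$$

**Corollary 5.4 (AMSGrad).** Consider $L$-smooth objectives with gap at most $\Delta$, and unbiased oracles bounded by $G_\infty$ in $\ell_\infty$. If $d$ exceeds an absolute constant and $T$ is sufficiently large, the minimax value of $\mathbb E|\nabla f(x_{\rm out})|^2$ is $\Theta(G_\infty\sqrt{L\Delta d/T})$. AMSGrad attains it.

**Remark 5.5.** The lower bound uses one pair $(H,\Sigma)$, which may be revealed to the algorithm. Algorithm 1 allows both matrices to change with $x$. For norms of cotype 2, this additional uncertainty therefore costs only logarithmic factors in the leading term.

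## 6 Proof Sketch of the Main Results

The lower bound forces the algorithm to solve about $N$ independent estimation problems within an objective gap of order $N$. They all use the same coordinates, since the dimension is fixed. We arrange them along a random valley whose future course is hidden. Write $z=(s,y)\in\mathbb R\times\mathbb R^n$.

**Lemma 6.1 (Hidden valley).** For every $n\ge80$ and $N\ge C$, there exist:

- a number $R_0\in[600,C]$ and a family $\mathcal L$ of at least $cN$ disjoint intervals $\ell\subset(0,\infty)$, ordered from left to right, with left endpoints $a_\ell$ and lengths at least $8R_0$;
- deterministic weights $w_\ell:\mathbb R\to[0,\infty)$ with $w_\ell\ge1$ on $\ell$ and $\sum_\ell w_\ell\le12$;
- increasing $\sigma$-fields $\mathcal G_\ell$ and random functions $F,F_\ell$ on $\mathbb R^{1+n}$, with $F_\ell$ measurable with respect to $\mathcal G_\ell$.

They have the following properties.

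- (a) $F$ and $F_\ell$ are $C$-smooth and $CN^{0.4}$-Lipschitz. Also $F(0)=0$ and $F\ge-2N$.
- (b) $F\le F_\ell$, and $F_{\ell'}\le F_\ell$ for $\ell<\ell'$. If $s\in\ell$, then $F_\ell(z)-F(z)\le C$.
- (c) If $s\notin[a_\ell+2R_0,a_\ell+6R_0]$, then $\mathbb E[F_\ell(z)-F(z)\mid\mathcal G_\ell]\le e^{-n}w_\ell(s)$.
- (d) For every $z$, $\mathbb P(|\nabla F(z)|<1/25\mid\mathcal G_\ell)\le e^{-n}$.

Thus $F_\ell$ imitates $F$ outside one short window, using only the past. We fill in the valley in each window. The filling disappears only when a second variable $x$ is close to a secret vector $u_\ell$, so it acts as a gate.

Call $(Z,u)$ a *$\mu$-configuration* if the following hold:

- $Z\subset\mathbb R^d$ is a subspace of dimension $n+1$, where $n\ge2\log\mu$;
- $u$ is a finitely supported random unit vector in $Z^\perp$;
- $\mathbb P(\langle u,e\rangle\ge1/5)\le e^{-\mu}$ for every unit vector $e$.

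The *sign oracle of level $S$* returns a vector in $\{\pm\sqrt S\}^d$ with independent coordinates and mean $\nabla f$.

**Lemma 6.2 (Gates).** There are absolute constants $\mu_0,C_1$ such that the following holds. Let $(Z,u)$ be a $\mu$-configuration with $\mu\ge\mu_0$. Let $N$ be sufficiently large in terms of the law of $u$, and let $S\ge CN^{0.8}$. There is a random $C_1$-smooth $f$ with gap at most $3N$ and $|\nabla f|\le\sqrt S/2$. Any algorithm making $T\le c\mu SN$ sign-oracle queries outputs, with probability at least $3/4$, a point where

$$|\Pi_Z\nabla f|>\tfrac1{50}\qquad\text{or}\qquad\max_{u'\in\operatorname{supp}u}|\langle u',\nabla f\rangle|>\tfrac14 .$$

A nearly extremal packing always yields a configuration.

**Lemma 6.3 (Extraction).** Let $V$ be symmetric, convex and compact, with radius $r_V=\max_V|v|>0$. Suppose $e(V)\ge Cr_V^4$ for a sufficiently large $C$. Then there are a $\mu$-configuration with $\mu\ge\mu_0$ and a number $0<\rho\le2r_V$ such that $\mu\rho^4\ge c\,e(V)$ and

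$$|\Pi_Zg|+\max_{u'\in\operatorname{supp}u}|\langle u',g\rangle|\le C\sqrt{\log d}\,\|g\|_V/\rho\qquad\text{for all }g.$$

For the upper bounds, we split the norm into a few simple pieces.

**Lemma 6.4 (Decomposition).** Fix $(H,\Sigma)\in\mathcal H\times\mathcal S$. Each of the following holds with $J\le C\iota^2$.

- (a) There are finite symmetric sets $A_j$ and numbers $h_j,s_j>0$ with $\|v\|\le\sum_{j\le J}\|v\|_{A_j}$. Every $a\in A_j$ satisfies $a^\top Ha\le h_j$ and $a^\top\Sigma a\le s_j$. Moreover, $h_js_j\log|A_j|\le C\mathcal E$.
- (b) There are $P_j\succeq0$ with $\|v\|\le\sum_{j\le J}(v^\top P_jv)^{1/2}$ and $\operatorname{tr}(HP_j\Sigma P_j)\le CC_2^4\mathcal E$.

Finally, a Lindeberg-type argument handles curvature that changes along a random step.

**Lemma 6.5.** Let $f$ satisfy Assumption 4.1. Let $\bar\xi$ be the mean of $b$ i.i.d. centered vectors with covariance $V$ and fourth moment at most $r^4$. Then

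$$\mathbb Ef(x+\bar\xi)-f(x)\le\frac1{2b}\max_{H\in\mathcal H}\operatorname{tr}(HV)+2d\bar Lr^2b^{-4/3}.$$

## 7 Conclusion

The entropy (1) determines the leading term of the minimax rate in every norm, up to logarithmic factors. For norms of cotype 2, a preconditioner computed from second moments attains that rate.

We have not optimized the logarithms, the constant $d_0$, or the threshold on $T$. Our oracle uses each sample once, so variance reduction by sample reuse lies outside the model. The case in which the norm lacks cotype 2 and the curvature bound also varies with $x$ remains open.

# Appendix

## A Proof of the Main Theory

### A.1 Proof of Theorem 4.3

Condition on $x_t$. Let $v=\nabla f(x_t)$ and let $V$ be the noise covariance there. Then $\mathbb EV_t=V$ and $\mathbb E\|V_t-V\|_F\le2G^2/\sqrt b$. For every feasible $P$,

$$|Q(P,V_t)-Q(P,V)|\le\sqrt d\,\bar L\kappa^2\|V_t-V\|_F.$$

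Hence $\mathbb EQ(P_t,V)\le2\Gamma+4\sqrt d\,\bar L\kappa^2G^2/\sqrt b\le3\Gamma$.

Since $\eta\le1/(\bar L\kappa)$,

$$f(x_t-\eta P_tv)\le f(x_t)-\tfrac\eta2v^\top P_tv\le f(x_t)-\tfrac\eta2\|v\|^2.$$

The last batch is independent of $P_t$. Apply Lemma 6.5 at $x_t-\eta P_tv$, with covariance $\eta^2P_tVP_t$ and $r=\eta\kappa G$. This gives

$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\eta2\|v\|^2+\frac{3\eta^2\Gamma}{2b}+\frac{2d\bar L\eta^2\kappa^2G^2}{b^{4/3}}\le f(x_t)-\frac\eta2\|v\|^2+\frac{2\eta^2\Gamma}{b}.$$

There are at least $T/(6b)$ iterations. Summing yields

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{12b\Delta}{\eta T}+\frac{4\eta\Gamma}b,$$

and the choice of $\eta$ finishes the proof. ∎

### A.2 Proof of Theorem 4.4

Take the sets from Lemma 6.4(a), and put

$$\eta=(\Delta\mathcal E/T)^{1/4},\qquad b_j=\Big\lceil\frac{\mathcal E}{h_j\eta^2}\Big\rceil,\qquad h=\sum_jh_j,\qquad I=\Big\lfloor\frac{Th\eta^2}{4J\mathcal E}\Big\rfloor .$$

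We run $I$ iterations.

Let $\bar\xi$ be the mean noise in a batch of size $b_j$, and let $\hat V$ be its empirical second moment matrix. For large $T$,

$$\mathbb E\max_{a\in A_j}a^\top\hat Va\le s_j+\max_{A_j}|a|^2G^2/\sqrt{b_j}\le2s_j.$$

Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\|\bar\xi\|_{A_j}\le C\sqrt{s_j\log|A_j|/b_j}\le C\eta.$$

With $v=\nabla f(x_t)$, we have $\langle a_t,v\rangle\ge\|v\|_{A_j}-2\|\bar\xi\|_{A_j}$. The expected decrease in one iteration is therefore at least

$$\sum_j\frac{h_j}{h}\cdot\frac{\eta}{h_j}\big(\|v\|_{A_j}-C\eta\big)\ge\frac\eta h\big(\|v\|-CJ\eta\big).$$

Summing gives $\mathbb E\|\nabla f(x_{\rm out})\|\le\Delta h/(\eta I)+CJ\eta\le CJ\eta$.

The number of queries is a sum of independent terms, with mean at most $T/2$ and variance $O(T^{3/2})$. It exceeds $T$ with probability $O(T^{-1/2})$. Draw the indices in advance and output $0$ in that event. Since $\|\nabla f(0)\|\le\sqrt{2L_*\Delta}$, this adds only $O(T^{-1/2})$ to the risk. ∎

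### A.3 Proof of Theorem 5.1

Choose an admissible $M$, with its $\lambda$, such that $V=M^{1/2}\mathcal U$ has $e(V)\ge\mathcal E(H,\Sigma)/2$. Then $e(V)\ge d_0r_V^4/2$, so Lemma 6.3 applies. Set

$$\epsilon=c'(\mu\Delta/T)^{1/4},\qquad N=\frac{\lambda\Delta}{3C_1\epsilon^2},\qquad S=\frac1{\lambda\epsilon^2}.$$

For a small absolute $c'$, we have $T\le c\mu SN$. Both $N$ and $S$ grow like $\sqrt T$, so Lemma 6.2 applies for large $T$. Let $f$ be its random function and $g$ its oracle. Define

$$\hat f(x)=\frac{C_1\epsilon^2}{\lambda}\,f\Big(\frac{\lambda M^{1/2}x}{C_1\epsilon}\Big),\qquad\hat g=\epsilon M^{1/2}g .$$

The gap of $\hat f$ is at most $\Delta$, and its Hessian lies between $-\lambda M$ and $\lambda M$. The oracle $\hat g$ is unbiased and has covariance at most $M/\lambda\preceq\Sigma$. It also satisfies $|\hat g|^2\le d\|\Sigma\|_{\rm op}\le G^2/4$. Both assumptions therefore hold.

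Any algorithm for $\hat f$ can be simulated on $f$ with the same number of queries. At corresponding points, $\|\nabla\hat f\|=\epsilon\|\nabla f\|_V$. By Lemmas 6.2 and 6.3, with probability at least $3/4$,

$$\|\nabla\hat f(x_{\rm out})\|\ge\frac{c\,\epsilon\rho}{\sqrt{\log d}}\ge\frac{c}{\sqrt{\log d}}\Big(\frac{\Delta\,e(V)}T\Big)^{1/4}.$$

Averaging over the random instance proves the first claim.

In the isotropic Euclidean case, take $M=\sigma\sqrt L\,I$ and $\lambda=\sqrt L/\sigma$. Then $\hat g\in\{\pm\sigma\}^d$. The set $V$ is a ball of radius at least $\rho/2$, so Lemma 6.2 directly gives $\|\nabla f\|_V\ge\rho/100$. ∎

### A.4 Proof of Theorem 5.2

The function $\operatorname{tr}(HP\Sigma P)=\|H^{1/2}P\Sigma^{1/2}\|_F^2$ is continuous, linear in $H$ and convex in $P$. Both $\mathcal H$ and $\mathcal P$ are convex, and $\mathcal H$ is compact. Sion's minimax theorem gives

$$\inf_{P\in\mathcal P}Q(P,\Sigma)=\max_{H\in\mathcal H}\inf_{P\in\mathcal P}\operatorname{tr}(HP\Sigma P).\tag{2}$$

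For a fixed pair, take $P=J\sum_jP_j$ from Lemma 6.4(b). By Cauchy–Schwarz, $P\in\mathcal P$. The triangle inequality for $\|\cdot\|_F$ gives $\operatorname{tr}(HP\Sigma P)\le CJ^4C_2^4\mathcal E$. Together with (2), this proves part 1.

For part 2, choose $v_i$ with $\sum\|v_i\|^2\ge\frac12C_2^2\,\mathbb E\|\zeta\|^2>0$, where $\zeta\sim N(0,\Sigma)$ and $\Sigma=\sum v_iv_i^\top$. Apply (2) to the set

$$\{H\succeq0:\ u^\top Hu\le1\text{ for all }u\in\mathcal U\}.$$

This set contains $P^{-1}$ for every $P\in\mathcal P$. Thus $Q(P,\Sigma)\ge\operatorname{tr}(P\Sigma)\ge\sum\|v_i\|^2$, and some single $H$ in the set has $\Gamma\ge\sum\|v_i\|^2$.

If $M$ is admissible for this pair and $a=u-u'$ with $u,u'\in\mathcal U$, then

$$(a^\top Ma)^2\le(a^\top Ha)(a^\top\Sigma a)\le4a^\top\Sigma a.$$

Sudakov's minoration states that every finite $U\subset\mathcal U$ satisfies

$$\log|U|\cdot\min_{u\ne u'}(u-u')^\top\Sigma(u-u')\le C\big(\mathbb E\max_U\langle u,\zeta\rangle\big)^2.$$

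Hence $\mathcal E\le C\,\mathbb E\|\zeta\|^2$, which proves part 2. ∎

### A.5 Proof of the Corollaries and of Table 1

Corollary 5.3 combines Theorems 4.3, 5.1 and 5.2.

For Corollary 5.4, a unit ball contains $2^d$ points at mutual distance at least $1/2$, so $d_{\rm eff}\ge cd$. Theorem 5.1 with $\sigma=G_\infty$ gives the lower bound. For the upper bound, use the in-expectation AMSGrad theorem of Zhou et al. (2018) with growth exponent $1/2$, stabilizer $G_\infty^2$, and fixed $\beta_1<\sqrt{\beta_2}<1$. For step size $\alpha$, it gives

$$O\Big(\frac{G_\infty\Delta}{\alpha T}+\frac{G_\infty^2d}{T}+\alpha LG_\infty d\Big).$$

Take $\alpha=\sqrt{\Delta/(LdT)}$.

**The $\ell_q$ rows.** Here $\mathcal E=L\sigma^2e(B_p^d)$, where $1/p+1/q=1$.

For $q\le2$, a binary code in the cube gives $e(B_p^d)\ge cd^{4/q-1}$, and a volume bound gives the reverse inequality. The matrix $P=d^{2/q-1}I$ is feasible. It is optimal because testing on random signs gives $\operatorname{tr}P\ge d^{2/q}$.

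For $q\ge2$, feasibility implies $P_{ii}\ge1$, so $P=I$ is optimal. By Schütt (1984), the least radius at which $2^k$ Euclidean balls cover $B_p^d$ has order

$$\min\big\{1,(\log(1+d/k)/k)^{1/2-1/q}\big\}\quad(k\le d),\qquad 2^{-k/d}d^{1/q-1/2}\quad(k\ge d).$$

Maximizing $k$ times its fourth power gives the entries.

**The $\ell_1$ row.** The matrix $P=\sigma\operatorname{diag}(\Sigma)^{-1/2}$ is feasible by Cauchy–Schwarz, with a limit taken in singular cases. It gives $\Gamma\le L\sigma^2$. The pair $H=(L/d)I$, $\Sigma=(\sigma/d)^2I$ has $\mathcal E(H,\Sigma)\ge cL\sigma^2$ and $d_{\rm eff}\ge cd$.

**The nuclear row.** Consider $m\times n$ matrices with $m\le n$. Left multiplication by $\sigma(\mathbb E\xi\xi^\top)^{-1/2}$ is feasible and gives $\Gamma\le L\sigma^2$. Scaled random sign matrices provide $e^{cmn}$ points of the operator norm ball at Frobenius distance $c\sqrt m$. So the pair $H=(L/m)I$, $\Sigma=\sigma^2I/(m^2n)$ has $\mathcal E(H,\Sigma)\ge cL\sigma^2$ and $d_{\rm eff}\ge cmn$.

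In both rows, the remaining inequalities follow from $\mathcal E\le C\Gamma$. To see this, take $P\in\mathcal P$ and an admissible $M$. Then $M^{1/2}\mathcal U$ lies in an ellipsoid whose semiaxes satisfy $\sum r_i^4=\operatorname{tr}(MPMP)\le\operatorname{tr}(HP\Sigma P)$. A volume bound on the axes longer than $\rho/4$ shows that every $\rho$-separated subset has log-cardinality at most $C\sum_i(r_i/\rho)^4$. ∎

## B Proof of Technical Lemmas

Fix a nondecreasing $C^2$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, $\theta'\le2$ and $|\theta''|\le6$. With $\Lambda=N^{0.4}$, let

$$\psi(r)=\begin{cases}0,&r\le0,\\ r^2,&0\le r\le\Lambda,\\ 2\Lambda r-\Lambda^2,&r\ge\Lambda.\end{cases}$$

On $[0,\infty)$, this function is superadditive and satisfies $\psi(r)\ge\min\{r^2,\Lambda r\}$.

### B.1 Proof of Lemma 6.1

**Scales.** Let $D_*$ be a large absolute constant. Define $D_K=N$ and $D_{k-1}=D_k^{0.9}$, choosing $K\ge1$ so that $D_*\le D_0<D_*^{10/9}$. Put $R_k=D_k^{0.8}$ and $W_k=6D_k^{0.6}$. Then

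$$\psi(W_k)>5D_k,\qquad W_k\le R_k,\qquad\text{and, for }k\ge1,\quad W_k\le R_{k-1}\le R_k/8 .$$

**Blocks.** The root $[0,N]$ is a block of level $K$. A block $B=[a,a+D_k]$ of level $k$ consists, from left to right, of:

1. an *opening* of length $4R_k$;
2. $m_k$ pairs, each a *transit* of length $R_k$ followed by a *child* block of level $k-1$;
3. a last transit of length $R_k$, ending at a point $b_B$;
4. a *closing*, which is the remainder.

Take $m_0=0$ and $m_k=\lfloor(D_k-6R_k)/(D_{k-1}+R_k)\rfloor$. Every closing has length at least $R_k$. The *core* of $B$ is $[a+R_k,b_B]$, except that the core of the root is $[R_K,2N]$.

Let $\mathcal L$ be the set of blocks of level $0$. We have $m_k\ge(1-8D_k^{-0.1})D_k/D_{k-1}$, and $\sum_k8D_k^{-0.1}\le1/2$ for large $D_*$. Hence $|\mathcal L|\ge N/(2D_0)$.

**The path.** Define $\gamma:\mathbb R\to\mathbb R^n$ to be zero for $s\le0$ and locally constant outside transits. Write $c_B=\gamma(a)$. Each transit $[s_0,s_0+R_k]$ of $B$ has its own independent vector $\omega$, uniform in the unit ball. On that transit,

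$$\gamma(s)=(1-\vartheta)\gamma(s_0)+\vartheta\,(c_B+R_k\omega),\qquad\vartheta=\theta\big((s-s_0)/R_k\big).$$

Induction on $k$ gives $|\gamma-c_B|\le2R_k$ on $B$. Thus $|\gamma'|\le8$ everywhere, and $|\gamma''|\le24/R_k$ on the transits of $B$.

**The pieces.** Define the *valley* and, for $s\in B$, the *terrace* of $B$:

$$p(z)=\psi(|y-\gamma(s)|)+\psi(s-N),$$

$$p_B(z)=2+2(s-a)+\psi(s-b_B)+\psi\big(|y-c_B|-\rho_B(s)\big),\qquad\rho_B(s)=4R_k\,\theta\Big(\frac{s-a}{R_k}\Big).$$

For the root, omit $\psi(s-b_B)$ and use the domain $s\ge0$. Let $\Phi(z)$ be the minimum of all pieces defined at $z$. A piece attaining the minimum is *active*.

For $\ell\in\mathcal L$, put $s_\ell=a_\ell+3R_0$. Let $\mathcal G_\ell$ be generated by the vectors of the transits before $s_\ell$. Define $\Phi_\ell$ as the minimum of:

- the terraces of blocks starting before $s_\ell$;
- the truncated valley $p+\psi(s-s_\ell)$, with domain $s\le s_\ell+R_0$.

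The path is constant on $[s_\ell,s_\ell+R_0]$, so $\Phi_\ell$ is $\mathcal G_\ell$-measurable. Also $0\le\Phi\le\Phi_\ell$, and $\Phi_\ell$ decreases as $\ell$ moves right.

**Domination.** Let $s$ be in the core of a block $B$ of level $k$, and put $r=|y-\gamma(s)|$. Let $\tilde p$ be either a valley, with $r_0=0$, or the terrace of a proper descendant of $B$, with $r_0=6R_{k-1}$. Then

$$p_B\le5D_k+\psi(r-2R_k),\qquad\tilde p\ge\psi(r-r_0).\tag{3}$$

Note that $r_0+W_k\le2R_k$. If $r\ge r_0+W_k$, superadditivity gives $\tilde p>5D_k+\psi(r-2R_k)$. Consequently,

$$\tilde p(z)\le p_B(z)\quad\Longrightarrow\quad r<r_0+W_k\ \text{ and }\ p_B(z)\le5D_k.\tag{4}$$

**Smoothing.** The following argument applies to both $\Phi$ and $\Phi_\ell$. No piece is active on the boundary of its domain:

- At $s=a$, we have $p_B=2+p$.
- At the right end of a non-root block, $p_B\ge\psi(R_k)+\psi(r-6R_k)$. Since $R_k\ge W_{k+1}$, this exceeds its parent's terrace by (3).
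- At $s=s_\ell+R_0$, the truncated valley exceeds the terrace of $\ell$, again by (3).

So near each point, the minimum equals the minimum of the pieces active at that point.

Every piece has the form $h(s)+\psi(|y-c(s)|-\rho(s))$, where $h'$ is $2$-Lipschitz, $\rho\ge0$ and $|c'|+|\rho'|\le8$. The map $(y,\rho)\mapsto\psi(|y|-\rho)$ is $4$-smooth on $\{\rho\ge0\}$. The local smoothness constant of a piece is therefore at most

$$C+\psi'(|y-c|-\rho)\,(|c''|+|\rho''|).$$

At active points the second term is bounded by an absolute constant:

- For the valley on a transit of level $k$, (4) gives $\psi'\le2W_k$.
- For a non-root terrace of level $k$, applying (4) to its parent gives $r\le7R_k$. Hence $\psi'\le18R_k$, while $|\rho''|\le24/R_k$.
- For the root terrace, $\psi'\le2\Lambda\le2R_K$.

It follows that $\Phi-\frac\nu2|\cdot|^2$ is locally concave, and hence concave, for an absolute $\nu\ge100$. Following Lasry & Lions (1986), set

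$$\Psi(z)=\max_{z'}\{\Phi(z')-\nu|z'-z|^2\},\qquad F(z)=\Psi(z)-s,$$

and define $F_\ell$ from $\Phi_\ell$ in the same way. By strong concavity, the maximizer $z'$ is unique and is a $2$-Lipschitz function of $z$. The optimality condition gives

$$\nabla\Psi(z)=2\nu(z'-z)\in\operatorname{conv}\{\text{gradients of the pieces active at }z'\}.\tag{5}$$

**Proof of (a).** Smoothness and the Lipschitz bound follow from (5). Since $0\le\Phi\le p\le66|z|^2$, we have $F(0)=0$. For $s>2N$, we have $\psi(s-N)>2+2s$, so only the root terrace is active and $\Phi\ge2s$. As $F\ge\Phi-s$, we get $F\ge-2N$ everywhere.

**Proof of (d).** Write $z'=(s',y')$ and $r=|y'-\gamma(s')|$. Let $e=(y'-\gamma(s'))/r$, with $e=0$ if $r=0$. Differentiate each piece at $z'$ along $(1,24e)$.

For a terrace, the derivative is at least

$$2+\psi'(|y'-c_B|-\rho_B)\Big(24\Big\langle\frac{y'-c_B}{|y'-c_B|},e\Big\rangle-8\Big).$$

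If the factor $\psi'$ is positive, then $|y'-c_B|>\rho_B\ge2|\gamma-c_B|$, so the inner product is at least $1/3$. The derivative is thus at least $2$.

For the valley, the derivative is at least $\psi'(s'-N)+16\psi'(r)$. This is at least $2$ if $r\ge1/2$ or $s'\ge N+1$. In those cases, (5) gives $\langle\nabla F,(1,24e)\rangle\ge1$, so $|\nabla F|\ge1/25$.

If $r<1/2$ and $s'\le N$, only the valley is active. Then $\langle\nabla F,(1,\gamma'(s'))\rangle=-1$, so $|\nabla F|\ge1/9$.

Therefore $|\nabla F(z)|<1/25$ forces $s'>N$ and $r<1/2$. By (5), it also forces $|z-z'|\le1/100$. Hence $|y-\gamma(N)|\le1$. Given $\mathcal G_\ell$, the point $\gamma(N)$ is uniform in a ball of radius $R_K$. The conditional probability is at most $R_K^{-n}\le e^{-n}$.

**Proof of (b).** Monotonicity is inherited from $\Phi_\ell$. Let $\ell=B_0\subset\dots\subset B_K$ be the chain of ancestors of $\ell$. Fix $z$, and now let $z'=(s',y')$ be the maximizer defining $F_\ell(z)$. It is $\mathcal G_\ell$-measurable, and

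$$0\le F_\ell(z)-F(z)\le\Phi_\ell(z')-\Phi(z').\tag{6}$$

The right side vanishes if $s'\le s_\ell$ or $s'>2N$. Otherwise, let $k$ be the least index such that $s'$ is in the core of $B_k$. If the right side is positive, then the valley or the terrace of a block starting after $s_\ell$ lies below $p_{B_k}$ at $z'$. Such a block is a proper descendant of $B_k$. By (4),

$$\Phi_\ell(z')\le5D_k\qquad\text{and}\qquad|y'-\gamma(s')|<r_0+W_k.\tag{7}$$

Say that $z$ *has level $k$* if $s_\ell<s'\le2N$, $k$ is the index just defined, and $\Phi_\ell(z')\le5D_k$. This is a $\mathcal G_\ell$-measurable property. If $z$ has no level, then $F_\ell(z)=F(z)$. If it has level $k$, then

$$F_\ell(z)-F(z)\le5D_k,\qquad|z'-z|^2\le\Phi_\ell(z')/\nu<D_k.\tag{8}$$

Suppose $s\in\ell$ and $k\ge2$. The last transit of $B_{k-1}$ then lies between $s$ and $s'$. Its length exceeds $\sqrt{D_k}$, contradicting (8). So for $s\in\ell$, we have $F_\ell-F\le5D_1\le C$.

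**Proof of (c).** Define

$$w_\ell(s)=\sum_{k=0}^K2^{-k}\frac{D_0}{D_k}\mathbf 1\{\operatorname{dist}(s,B_k)\le2D_k\}.$$

At most six blocks of level $k$ are within $2D_k$ of a given $s$. Each contains at most $D_k/D_0$ members of $\mathcal L$. Hence $\sum_\ell w_\ell\le12$.

If $z$ has level $0$, then $s'\in(a_\ell+3R_0,a_\ell+5R_0]$, and (8) puts $s$ in the excluded window. Suppose $z$ has level $k\ge1$. We bound the conditional probability of the second inequality in (7).

*Case 1: $s'$ lies before the end of the transit that follows $B_{k-1}$.* No block starting after $s_\ell$ contains $s'$, so $r_0=0$. Up to a $\mathcal G_\ell$-measurable shift,

$$\gamma(s')=(1-\vartheta)R_{k-1}\omega+\vartheta R_k\omega',$$

where $\omega,\omega'$ are independent of each other and of $\mathcal G_\ell$. The probability is at most $(2W_k/R_{k-1})^n=(12D_k^{-0.12})^n$.

*Case 2: $s'$ lies at or beyond the end of that transit.* Some transit of $B_k$ after $s_\ell$ contributes a term $\vartheta R_k\omega$ to $\gamma(s')$, with $\vartheta\ge1/2$. The other terms are independent of $\omega$. The probability is at most $(14R_{k-1}/R_k)^n=(14D_k^{-0.08})^n$.

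For large $D_*$, both bounds are at most $D_k^{-n/20}$. Using $n\ge80$ and $D_k\ge D_*^{(10/9)^k}$, we obtain

$$\mathbb E[F_\ell(z)-F(z)\mid\mathcal G_\ell]\le5D_k^{1-n/20}\le e^{-n}2^{-k}/D_k\le e^{-n}w_\ell(s).$$

The last step holds because (8) gives $\operatorname{dist}(s,B_k)\le2D_k$. ∎

### B.2 Proof of Lemma 6.2

**Construction.** Identify $Z$ with $\mathbb R^{1+n}$, and let $X$ be the span of $\operatorname{supp}u$. All functions will be constant along $(Z\oplus X)^\perp$. For $x\in X$, put

$$\mathcal K=\{x\in X:\ |\langle u',x\rangle|\le\tfrac14\text{ for all }u'\in\operatorname{supp}u\},\qquad\chi(x)=\theta\big(16\operatorname{dist}(x,\mathcal K)^2\big).$$

The set $\mathcal K$ is convex and compact. The function $\chi$ is $C$-smooth and $C$-Lipschitz.

Let $\varphi$ be odd and $1$-smooth, with $\varphi(t)=t$ on $[-2,2]$, $0\le\varphi'\le1$ and $|\varphi|\le3$. With $\tau=(s-a_\ell)/R_0$, let

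$$\alpha_\ell(s)=\theta(\tau-1)\theta(7-\tau),\qquad\beta_\ell(s)=\theta(\tau)\theta(8-\tau).$$

Both are supported in $\ell$. We have $\alpha_\ell=1$ on the window of Lemma 6.1(c), and $\beta_\ell=1$ on the support of $\alpha_\ell$.

Take independent copies $u_\ell$ of $u$, independent of the valley, and write $\chi_\ell(x)=\chi(x-u_\ell)$. Define

$$f(z,x)=F(z)+\sum_j\alpha_j\chi_j\,(F_j-F)+\Theta(s,x),\qquad\Theta(s,x)=\tfrac12\psi(|x|)-\sum_j\beta_j(s)\varphi(\langle u_j,x\rangle).$$

We repeatedly use the following fact about $C$-smooth functions $h$:

$$h\ge0\text{ everywhere}\quad\Longrightarrow\quad|\nabla h|^2\le2Ch.\tag{9}$$

By Lemma 6.1(b) and (9), both $F_j-F$ and its gradient are bounded when $s\in j$. Hence $f$ is $C_1$-smooth and $C\Lambda$-Lipschitz. Also $f(0)=0$ and $f\ge-2N-3$.

**Small gradients require an open gate.** Suppose $\nabla_xf\in\mathcal K$ and $|\nabla_zf|\le1/50$. For large $N$, this implies $|x|\le\Lambda$, since otherwise $|\nabla_xf|\ge\Lambda-C$.

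If $s\in\operatorname{supp}\alpha_\ell$, put $v=x-u_\ell$. Then

$$\nabla_xf=x-\varphi'(\langle u_\ell,x\rangle)u_\ell+t\,(v-\Pi_{\mathcal K}v)\qquad\text{for some }t\ge0.$$

If $t>0$, then $\operatorname{dist}(v,\mathcal K)<1/4$, so $|\langle u_\ell,x\rangle|\le3/2$. If $t=0$, the condition $\nabla_xf\in\mathcal K$ gives $|\langle u_\ell,x\rangle|\le5/4$.

In both cases $\varphi'=1$, so $\nabla_xf=v+t(v-\Pi_{\mathcal K}v)$. This vector is at distance $(1+t)\operatorname{dist}(v,\mathcal K)$ from $\mathcal K$. Therefore $v\in\mathcal K$ and $\chi_\ell(x)=0$.

For every $s$, we conclude that $|\nabla_zf-\nabla F|\le6/R_0\le1/100$, and so $|\nabla F(z)|<1/25$. It now suffices to show that the event

$$E=\{|\nabla F(z_{\rm out})|<1/25\}$$

has probability at most $1/4$.

**Reduction to one interval.** Let $(z_t,x_t)$ be the queries and $s_t$ the first coordinate of $z_t$. Put $\bar w=\mu S/8$. Call $\ell$ *light* if $\sum_tw_\ell(s_t)\le\bar w$.

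For small $c$, we have $12T\le\bar w|\mathcal L|/2$. In every run, at least half of the intervals are therefore light. Thus

$$\mathbb P(E)\le\frac2{|\mathcal L|}\sum_\ell\mathbb P(E,\ \ell\text{ is light}).$$

Fix $\ell$, and modify the algorithm to stop just before its total $w_\ell$-weight would exceed $\bar w$. Runs in which $\ell$ is light are unchanged. It suffices to prove $\mathbb P(E)\le1/8$ for the modified algorithm.

**Two reference oracles.** Define

$$f_1=F_\ell+\sum_{j<\ell}\alpha_j\chi_j\,(F_j-F_\ell)+\Theta,\qquad f_0=f_1+\beta_\ell\,\varphi(\langle u_\ell,x\rangle).$$

Both are $C$-smooth and $C\Lambda$-Lipschitz. The function $f_1$ depends on the valley only through $\mathcal G_\ell$, and $f_0$ does not depend on $u_\ell$.

Checking each interval separately, Lemma 6.1(b) gives $0\le f_1-f\le(1-\alpha_\ell\chi_\ell)(F_\ell-F)$. By (9) and direct differentiation, respectively,

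$$|\nabla f_1-\nabla f|^2\le C(1-\alpha_\ell\chi_\ell)(F_\ell-F),\qquad|\nabla f_1-\nabla f_0|^2\le2w_\ell(s).\tag{10}$$

Let $\mathbb P_i$ be the joint law of the hidden variables and the run when the oracle uses $f_i$. Sign oracles with means $v,v'$ of length at most $\sqrt S/2$ have a likelihood ratio with second moment

$$\prod_{i=1}^d\Big(1+\frac{(v_i-v_i')^2}{S-v_i'^2}\Big)\le\exp(2|v-v'|^2/S).\tag{11}$$

In particular, their Kullback–Leibler divergence is at most $2|v-v'|^2/S$.

**The gate is rarely opened.** Let $Y_t$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ after $t$ answers. By (10) and (11), the process

$$Y_t^2\exp\Big(-\frac4S\sum_{i\le t}w_\ell(s_i)\Big)$$

is a $\mathbb P_0$-supermartingale. Hence $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{\mu/2}$.

Fix $x$. If $\chi_\ell(x)<1$, then $\operatorname{dist}(x-u_\ell,\mathcal K)<1/4$. The fixed vector $\tilde x=x-\Pi_{\mathcal K}x$ then satisfies $|\tilde x|\le5/4$ and $\langle u_\ell,\tilde x\rangle\ge1/4$. This has probability at most $e^{-\mu}$.

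Let $W$ count the queries with $s_t\in\ell$ and $\chi_\ell(x_t)<1$. Then $W\le\bar w$. Under $\mathbb P_0$, the queries are independent of $u_\ell$, so $\mathbb E_0W^2\le\bar w^2e^{-\mu}$. Cauchy–Schwarz gives

$$\mathbb E_1W\le\bar w\,e^{-\mu/4}.$$

**The future stays hidden.** Under $\mathbb P_1$, the run is conditionally independent of $F$ given $\mathcal G_\ell$. In (10), apply Lemma 6.1(b) to queries in the window and Lemma 6.1(c) to all other queries. The chain rule gives

$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P)\le\frac CS\big(\mathbb E_1W+e^{-n}\bar w\big)\le C\mu\big(e^{-\mu/4}+\mu^{-2}\big)\le\frac1{200},$$

provided $\mu_0$ is large. Lemma 6.1(d) gives $\mathbb P_1(E)\le e^{-n}$. By Pinsker's inequality, $\mathbb P(E)\le e^{-n}+1/20\le1/8$. ∎

### B.3 Proof of Lemma 6.3

Choose $U\subset V$ with separation $\rho$ and $m=\log|U|$ such that $m\rho^4\ge e(V)/2$. Since $\rho\le2r_V$, the hypothesis makes $m$ as large as we need. Rescale so that $\rho=1$.

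**Localization.** A maximal $2$-separated subset of $V$ has log-cardinality at most $e(V)/16\le m/8$. Some ball of radius $2$ therefore contains at least $e^{7m/8}$ points of $U$.

Choose a nonempty $U'\subset U$ maximizing

$$\log|U'|-\tfrac m8\,r(U')^2,$$

where $r(U')$ is the circumradius. The maximum is at least $3m/8$. Hence $|U'|\ge e^{3m/8}$ and $r(U')^2\le5$. A volume bound gives $|U'|\le6^d$, so $m\le5d$.

Let $o$ be the circumcenter, $e$ a unit vector and $\delta>0$. The points of $U'$ with $\langle\,\cdot-o,e\rangle\ge\delta$ lie within squared distance $r(U')^2-\delta^2$ of $o+\delta e$. By maximality, they form a fraction at most $e^{-m\delta^2/8}$ of $U'$.

Let $w$ be half the difference of a uniformly random pair of distinct points of $U'$. Then $w\in V$ and

$$\tfrac12\le|w|\le\sqrt5,\qquad\mathbb P(|\langle w,e\rangle|\ge\delta)\le4e^{-m\delta^2/8}.\tag{12}$$

**The subspace $Z$.** Put $n=\lceil2\log m\rceil$. By (12) and a union bound, we can successively choose $w_0,\dots,w_n$ in the support of $w$ with $|\langle w_i,w_j\rangle|\le1/(8n)$ for $i\ne j$. Their Gram matrix is at least $I/8$. Their span $Z$ therefore satisfies

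$$|\Pi_Zg|^2\le8\sum_i\langle w_i,g\rangle^2\le16n\|g\|_V^2 .$$

**The vector $u$.** Applying (12) to an orthonormal basis of $Z$ shows that $|\Pi_Zw|\le1/4$ with probability at least $1/2$. Condition on this event, and let $u$ be the normalization of $\Pi_{Z^\perp}w$. That projection has length at least $1/4$, so

$$\mathbb P(\langle u,e\rangle\ge1/5)\le8e^{-m/3200}\le e^{-\mu},\qquad\text{where }\mu=m/4000.$$

Finally, $|\langle u,g\rangle|\le4|\langle w,g\rangle|+|\Pi_Zg|\le8\sqrt n\,\|g\|_V$. Since $n\le C\log d$, the lemma follows. ∎

### B.4 Proof of Lemma 6.4

**Chaining.** Let $V$ be symmetric and compact with $e(V)\le\mathcal E$. Put $\rho_i=(\mathcal E/2^i)^{1/4}$. Considering pairs $\pm v$ shows that $V$ has radius at most $\rho_0$. A maximal $\rho_i$-separated subset of $V$ has log-cardinality at most $2^i$.

Approximate each point successively in these subsets and take differences. This gives symmetric sets $A_i'$ of radius at most $3\rho_i$, with $\log|A_i'|\le C2^i$. For every $I\ge0$,

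$$\|g\|_V\le\sum_{i=0}^I\|g\|_{A_i'}+\rho_I|g|.\tag{13}$$

We draw two consequences.

First take $I=\lceil\log_2d\rceil$, and bound $|g|$ using a $1/2$-net of the sphere. Then $\|g\|_V$ is at most a sum of $C\log(2d)$ terms $\|g\|_{A'}$, each satisfying

$$\log|A'|\cdot\max_{A'}|a'|^4\le C\mathcal E.\tag{14}$$

Second, let $\zeta$ be standard Gaussian in any subspace of dimension $k$, and take $I=\lceil\log_2k\rceil$. The Gaussian maximal inequality and (13) give

$$\big(\mathbb E\|\zeta\|_V^2\big)^{1/2}\le C\sum_{i\le I}\rho_i2^{i/2}+\rho_I\sqrt k\le C(\mathcal Ek)^{1/4}.\tag{15}$$

**Grouping coordinates.** The statement is invariant under linear changes of variables. Two positive semidefinite matrices can be simultaneously diagonalized by congruence, so assume that $H$ and $\Sigma$ are diagonal.

Let $\delta=\min\{1/2,\ \mathcal E/(d^3L_*\sigma_*^2)\}$. Form two *extreme* groups. The first contains the indices with $H_{ii}/L_*\le\delta\Sigma_{ii}/\sigma_*^2$. The second contains the remaining indices with $\Sigma_{ii}/\sigma_*^2\le\delta H_{ii}/L_*$.

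Divide all other indices into at most $C\iota$ *regular* groups, on each of which $\lambda^2/4\le H_{ii}/\Sigma_{ii}\le\lambda^2$ for some $\lambda$. By the triangle inequality, it suffices to treat vectors supported on one group, using $C\log(2d)$ pieces.

**Regular groups.** Let $M=H/\lambda$ on the group and $M=0$ elsewhere. It is admissible. Within the group, $H=\lambda M$ and $\Sigma\preceq4M/\lambda$. With $V=M^{1/2}\mathcal U$, we have $\|v\|=\|M^{-1/2}v\|_V$.

The sets $M^{-1/2}A'$ from (14) prove (a).

For (b), choose an orthonormal basis greedily, with $e_k$ maximizing $\|\cdot\|_V$ over unit vectors orthogonal to its predecessors. The numbers $\alpha_k=\|e_k\|_V$ are nonincreasing. The norm $\|\cdot\|_V$ on the group is isometric to a restriction of $\|\cdot\|$. Cotype and (15) therefore give

$$k\alpha_k^2\le\sum_{j\le k}\alpha_j^2\le CC_2^2\sqrt{\mathcal Ek}.$$

Let $\Pi_i$ project onto the span of the $e_k$ with $2^i\le k<2^{i+1}$. Then $\|g\|_V\le\sum_i\alpha_{2^i}|\Pi_ig|$. The matrices $P_i=\alpha_{2^i}^2M^{-1/2}\Pi_iM^{-1/2}$ give the required decomposition, since

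$$\operatorname{tr}(HP_i\Sigma P_i)\le4\cdot2^i\alpha_{2^i}^4\le CC_2^4\mathcal E.$$

**Extreme groups.** By symmetry, consider the first group, with coordinate projection $\Pi$. Then $\Pi H\Pi\preceq\delta(L_*/\sigma_*^2)\Sigma$ and $\Pi\Sigma\Pi\preceq\Sigma$.

There is a symmetric set $A\subset2\mathcal U$ with $|A|\le2\cdot5^d$ and $\|\cdot\|\le\|\cdot\|_A$. The set $\Pi A$ proves (a), with $h_j=4\delta L_*$ and $s_j=4\sigma_*^2$.

John's theorem gives $P_0$ with $\|v\|^2\le v^\top P_0v\le d\|v\|^2$. This implies $P_0^{1/2}\Sigma P_0^{1/2}\preceq d\sigma_*^2I$. For $P=\Pi P_0\Pi$,

$$\operatorname{tr}(HP\Sigma P)\le\delta\frac{L_*}{\sigma_*^2}\operatorname{tr}\big((P_0\Sigma)^2\big)\le\delta d^3L_*\sigma_*^2\le\mathcal E.$$

This proves (b). ∎

### B.5 Proof of Lemma 6.5

Let $f_\tau(x)=\mathbb Ef(x+\tau\zeta)$, where $\zeta$ is standard Gaussian. Then $|f_\tau-f|\le d\bar L\tau^2/2$, and

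$$\operatorname{tr}(\nabla^2f_\tau(x)V)\le\max_{\mathcal H}\operatorname{tr}(HV)\qquad\text{for every }x.$$

Gaussian integration by parts shows that $\nabla^2f_\tau$ is $(\bar L/\tau)$-Lipschitz in operator norm.

Add the $b$ summands of $\bar\xi$ one at a time, expanding $f_\tau$ to second order at each step. The linear terms have mean zero, so

$$\mathbb Ef(x+\bar\xi)-f(x)\le\frac1{2b}\max_{\mathcal H}\operatorname{tr}(HV)+\frac{\bar Lr^3}{6\tau b^2}+d\bar L\tau^2 .$$

Taking $\tau=rb^{-2/3}$ completes the proof. ∎
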